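\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}\newcommand{\bG}{\bm{G}}\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}}\newcommand{\bc}{\bm{c}}\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\bGam}{\bm{\Gamma}}\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bXi}{\bm{\Xi}}\newcommand{\bPhi}{\bm{\Phi}}
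\newcommand{\cB}{\mathcal{B}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\rE}{\mathrm{E}}\newcommand{\bbP}{\mathbb{P}}\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sT}{\mathsf{T}}\newcommand{\sF}{\mathsf{F}}
\newcommand{\sC}{\mathsf{C}}\newcommand{\sR}{\mathsf{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\mmse}{mmse}\DeclareMathOperator{\lmmse}{lmmse}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SNR}{SNR}
\allowdisplaybreaks

\title{A Secret Block Structure Keeps Messages Private\\ Exactly up to Shannon's Unicity Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifespan of the key is determined for the private communication protocol of Ferreira Da Costa, Li, and Mitra. In this protocol, messages are block-sparse with respect to a secret partition of $n$ coordinates into $r$ blocks, and are overheard through a fixed underdetermined channel. For a Gaussian channel matrix and sufficiently sparse messages, privacy is shown to undergo an all-or-nothing transition after $L_\star=n\log r/(\sC-\sR)$ transmissions. Here $\sC$ is the Gaussian capacity at the eavesdropper's signal-to-noise ratio, and $\sR$ is the rate that a holder of the key obtains on her channel. Below $L_\star$, no estimator of the messages, of their supports, or of the partition is asymptotically better than the zero estimator, even with side information of any size negligible against the key. Above $L_\star$, almost all of the partition and of the supports can be recovered. The result holds at every fixed signal-to-noise ratio and for every sub-Gaussian symbol distribution, and gives the exact relation between rate and lifespan. The key equivocation is shown to follow the curve of Shannon's ideal random cipher. Finally, for long blocks and diverging redundancy, a polynomial-time attack is proved to succeed within an explicit factor of $L_\star$, which is $1.39$ at $0$~dB and tends to one at low signal-to-noise ratio.
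\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{hysical} layer security draws privacy from the channel itself~\cite{bloch}. Compressed sensing is a natural tool for this purpose, since an underdetermined system can only be solved with prior knowledge. Most ciphers of this kind keep the sensing matrix secret~\cite{rachlin,bianchi}, which is not an option when that matrix is a wireless channel measured by the eavesdropper. Ferreira Da Costa, Li, and Mitra~\cite{FM,FLM} proposed to hide the prior instead. The transmitter (Alice) and the receiver (Bob) share a partition of the coordinates into blocks, and each message occupies a few blocks. Bob solves a block-sparse problem~\cite{eldar,baraniuk}, whereas the eavesdropper (Eve) faces an unstructured sparse problem with too few measurements.

A reused key wears out. Shannon~\cite{shannon} computed that an ideal random cipher becomes breakable at the \emph{unicity distance}, the entropy of the key divided by the redundancy of one message; see also~\cite{hellman}. For a concrete cipher, this entropy count gives much less. It shows that Eve cannot know the \emph{whole} key earlier. It leaves open that she reads half of the symbols after half of the time, and it does not show that she ever succeeds.

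Abrupt transitions in estimation error are known for a single sparse regression. Reeves, Xu, and Zadik~\cite{RXZ} proved an all-or-nothing phenomenon for binary signals with fewer than $\sqrt n$ nonzero entries at large signal-to-noise ratio (SNR). Luneau, Barbier, and Macris~\cite{LBM} treated finite alphabets with more than $n^{8/9}$ nonzero entries, and found that the error can fall in several steps when the symbols have unequal magnitudes. Sparse superposition codes have a related threshold at capacity~\cite{joseph}. Results for multiple measurement vectors, such as~\cite{jin,zhu}, assume that all signals have the same support. None of these covers a sequence of different supports tied together by a hidden partition.

\subsection{The Lifespan of a Secret Structure}

The practical value of the protocol depends on the number $L$ of messages that one partition can protect. The trade-off between this lifespan and the communication rate is posed as an open question in both~\cite{FM} and~\cite{FLM}.

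With $m$ channel outputs and blocks of length $d$, a fourth-moment attack is guaranteed in~\cite[Prop.~9]{FLM} to find the exact partition, under a coherence condition on the channel, once $L$ exceeds a bound of order at least $d(n/m)^4\log^4 n$. The evidence given there in the opposite direction is a numerical comparison of error exponents. The single-snapshot claim~\cite[Prop.~2]{FLM} rests on restricted isometry thresholds and does not bound the error of an arbitrary estimator. Such a bound requires noise, since without noise a vector with at most $m/2$ nonzero entries is the unique sparsest solution. To the best of our knowledge, no published result shows that the messages of this protocol are hidden from an optimal eavesdropper when the key is reused.

\subsection{Contributions and Paper Organization}

Section~\ref{sec:privacy} describes the model and states the main result, Theorem~\ref{thm:main}. The messages stay private up to the unicity distance $L_\star$, with its exact constant, and the key is lost immediately afterwards. The threshold is of order $(n/m)\log r$.

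Section~\ref{sec:posterior} proves the theorem by comparing the true key with a sample from Eve's posterior. A key that is correct on a fraction $t$ of the coordinates costs $tn\log r$ in log-prior and gains at most $tL(\sC-\sR)$ in log-likelihood. Hence only $t=0$ or $t=1$ can occur away from the threshold. The main difficulty is that all snapshots share one channel matrix, so a wrong key could explain one snapshot with combinations of the other messages. We rule this out even when $L$ is much larger than $m$. The argument is related to the conditional moment method of~\cite{RXZ}. It uses Gaussian conditioning as in~\cite{bayati}, an entropy inequality of Han's type~\cite{han}, and a regularity property of Gaussian mixtures similar to that in~\cite{PW}.

Section~\ref{sec:attack} gives the polynomial-time attack, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

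\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms are natural. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. The spectral and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_\sF$. For $U\subset[n]$, the matrix $\bX_U$ is $\bX$ with the \emph{rows} outside $U$ set to zero, while $\bA_U$ collects the \emph{columns} of the channel matrix indexed by $U$. For $F\subset[n]\times[L]$, we let $F_\ell=\{i:(i,\ell)\in F\}$, denote by $\bm 1_F$ its indicator matrix, and denote by $\bX|_F$ the restriction of $\bX$ to $F$. The density of an $m\times L$ matrix with independent $\mathcal N(\bm0,\bSig)$ rows is $\phi_{\bSig}$.

Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. The symbols $o_P$ and $O_P$ have their usual meaning in probability. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

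\section{Privacy with a Reused Block Structure}\label{sec:privacy}

\subsection{Alice's Encoding}

Let $n=rd$ with $r\ge2$. The key $\cB:[n]\to[r]$ is uniform among the maps that take each value $d$ times. Its indicator matrix $\bB$ has entry $(i,j)$ equal to one if $\cB(i)=\cB(j)$, and zero otherwise. Put $K=n\log r$. The number of keys satisfies
\begin{equation}\label{eq:keys}
e^{K-n}\le n!/(d!)^r\le e^K .
\end{equation}

Alice sends $L$ messages, the columns $\bx_\ell$ of $\bX\in\bbR^{n\times L}$. Each block is active in each message independently with probability $p$. Let $S_q\subset[L]$ be the set of times at which block $q$ is active, and let $S=(S_1,\dots,S_r)$. The active set and the messages are
\[
\Omega=\{(i,\ell):\ell\in S_{\cB(i)}\},\qquad \bX=\bZ|_\Omega .
\]
The symbols $z_{i,\ell}$ are independent with a fixed law $\mu$ that is centered, sub-Gaussian, and of unit variance. This includes the Gaussian and BPSK symbols used in~\cite{FLM}.

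Let $k=np$. Eve knows the protocol and her channel matrix $\bA\in\bbR^{m\times n}$, and observes
\begin{equation}\label{eq:model}
\bY=\bA\bX+\sigma\bW .
\end{equation}
The entries of $\bA$ are i.i.d.\ $\mathcal N(0,1/k)$, those of $\bW$ are i.i.d.\ $\mathcal N(0,1)$, and $\cB,S,\bZ,\bA,\bW$ are independent. The noise level $\sigma>0$ is fixed, and $\SNR=\sigma^{-2}$. With the redundancy parameter $\beta=m/k$, we assume throughout that, for some constant $\beta_0>0$,
\begin{equation}\label{eq:regime}
\beta_0\le\beta=o\big(\log(1/p)\big),\qquad \log r=o\big(\min\{d,pr\}\big).
\end{equation}
The upper bound on $\beta$ is the privacy condition proposed in~\cite[Cor.~3]{FLM}. The second condition asks that the block length and the number of active blocks be more than logarithmic in $r$. Together they imply $p\to0$ and $pr\to\infty$.

\subsection{Bob's Decoding and the Communication Rate}

When $\beta\to\infty$, a holder of the key decodes each message from its own snapshot. Indeed, consider least squares over the vectors with at most $2pr$ active blocks. Differences of such vectors lie in $e^{o(k)}$ subspaces of dimension at most $4k$. By a union bound, with high probability $\norm{\bA\bv}_2^2\ge\beta\norm{\bv}_2^2/2$ on all of them, and the noise has a projection of norm $O(\sqrt k)$ on each of their images. The squared error is therefore $O_P(k/\beta)$.

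For an integer $j$ and $\bz\sim\mu^{\otimes j}$, let $I_j=I(\bz;\bA_{[j]}\bz+\sigma\bw\mid\bA)$, where $\bw$ is standard Gaussian. Define
\begin{equation}\label{eq:rate}
\sR=I_{\lfloor k\rfloor},\qquad \sC=\frac m2\log(1+\SNR),\qquad \Delta=\sC-\sR .
\end{equation}
The chain rule gives
\begin{equation}\label{eq:increments}
0\le I_{j+1}-I_j\le I_1\le m/(2k\sigma^2).
\end{equation}
The choice of the active blocks carries only $o(k)$ nats per message. Hence $\sR$ is, up to $o(m)$, the information per snapshot that a holder of the key receives through~\eqref{eq:model}.

Gaussian symbols maximize $\sR$. For them, $\sR=\frac12\rE\log\det(\bI+\sigma^{-2}\bA_{[j]}\bA_{[j]}^\sT)$ with $j=\lfloor k\rfloor$, whose limit is known in closed form~\cite{verdu}. If $\beta\to\infty$, this is at most $\frac k2\log(1+\beta/\sigma^2)=o(m)$. If $\beta$ has a finite limit, the spectrum converges to a nondegenerate Marchenko--Pastur law of mean one, and Jensen's inequality $\sR/m\le\sC/m$ is strict in the limit. Arguing along subsequences, $\Delta\asymp m$ in all cases.

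\subsection{Privacy Guarantees under Multiple Snapshots}

We measure Eve's knowledge of a matrix $\bPhi$ by
\[
\mmse(\bPhi)=\frac{\rE\norm{\bPhi-\rE[\bPhi\mid\bA,\bY]}_\sF^2}{\rE\norm{\bPhi}_\sF^2}.
\]
The value one means that no estimator improves on the zero matrix. As a benchmark, let $\widehat\bX(F)$ minimize $\norm{\bY-\bA\bV}_\sF^2+\sigma^2\norm{\bV}_\sF^2$ over the matrices $\bV$ supported on $F$, and set $\lmmse=\rE\norm{\bX-\widehat\bX(\Omega)}_\sF^2/(Lk)$. This is the error of the best linear receiver that is told the active set. It tends to zero if $\beta\to\infty$. For Gaussian symbols, no holder of the key can do better.

\begin{theorem}[Lifespan of the key]\label{thm:main}
Assume~\eqref{eq:regime}, let
\begin{equation}\label{eq:Lstar}
L_\star=\frac{n\log r}{\sC-\sR},
\end{equation}
and suppose that $L/L_\star\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item If $\alpha<1$, then $\mmse(\bX)$, $\mmse(\bm1_\Omega)$ and $\mmse(\bB)$ tend to one. This remains true if Eve also observes any discrete random variable $M$ with $H(M)=o(K)$, however it depends on the other variables.
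\item If $\alpha>1$, then $\mmse(\bm1_\Omega)$ and $\mmse(\bB)$ tend to zero, and $\mmse(\bX)\le\lmmse+o(1)$.
\item For every $\alpha$, we have $H(\cB\mid\bA,\bY)=\big((1-\alpha)_++o(1)\big)K$.
\end{enumerate}
\end{theorem}

The messages are exchangeable, so $\mmse(\bX)$ equals the error on $\bx_1$ and is nonincreasing in $L$. This gives the following statement for the diverging redundancy recommended in~\cite{FLM}.

\begin{corollary}[All-or-nothing privacy]\label{cor:main}
Assume~\eqref{eq:regime} and $\beta\to\infty$. Then, for every symbol law $\mu$,
\[
L_\star=(1+o(1))\,\frac{2n\log r}{m\log(1+\SNR)} .
\]
For every fixed $\delta>0$, we have $\mmse(\bX)\to1$ if $1\le L\le(1-\delta)L_\star$, and $\mmse(\bX)\to0$ if $L\ge(1+\delta)L_\star$.
\end{corollary}

Equation~\eqref{eq:Lstar} answers the question of rate against lifespan. At fixed dimensions and SNR the two do not conflict: the key lasts longer as the rate approaches $\sC$, and Gaussian symbols are asymptotically best for both.

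Parts 1 and 3 show that information about the key accumulates without being usable. At $L=0.99L_\star$, Eve has removed $99\%$ of the entropy of the key. Yet any $O(Lk)$ positions that she names contain a vanishing fraction of the active ones, by the Cauchy--Schwarz inequality.

Large reconstruction error alone can be a fragile guarantee, since very short keys achieve it~\cite{cheap}. The variable $M$, which plays the role of the henchman of~\cite{henchman}, excludes this weakness. Taking $M$ to be the index of the best entry in a list shows that $e^{o(K)}$ candidate reconstructions do not help Eve. She may also be told all the activation times $S$.

\section{Eavesdropping via the Posterior Distribution}\label{sec:posterior}

\subsection{Structure of a Typical Transmission}

From now on $L/L_\star\to\alpha$. Put
\[
N=Lm,\qquad s=Lp,\qquad \tau=\left\lceil\frac{3\log r}{\log(1/p)}\right\rceil,\qquad h_0=\frac12\log\big(2\pi e(1+\sigma^2)\big).
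\]
Since $\Delta\asymp m$, we have $N\asymp K$ and $s\asymp(\log r)/\beta$. Also $\log r\ge\log(1/p)$ for large $n$. With~\eqref{eq:regime}, this yields
\begin{equation}\label{eq:scales}
\begin{gathered}
3\le\tau=o(s),\qquad s=O(\log r),\qquad L=o(r),\qquad Lk=ns=O(N),\\
\log n=o(d),\qquad \log^2n=o(k).
\end{gathered}
\end{equation}
For the last relation, write $k=d\cdot pr$ and treat $r\ge\sqrt n$ and $r<\sqrt n$ separately. In particular $n=o(Lk)$, which will allow union bounds over all subsets of $[n]$. Below, $\epsilon=\epsilon_n$ is a deterministic sequence that tends to zero slowly enough.

\begin{lemma}[Regular activations]\label{lem:regular}
With high probability $S$ is \emph{regular}, meaning that:
\begin{itemize}
\item[(R1)] every $\ell\in[L]$ lies in between $(1-\epsilon)pr$ and $(1+\epsilon)pr$ of the sets $S_q$;
\item[(R2)] $\max_q|S_q|\le C\log r$ and $\sum_q\big||S_q|-s\big|\le\epsilon rs$;
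\item[(R3)] $|S_q\cap S_{q'}|<\tau$ whenever $q\ne q'$.
\end{itemize}
Every regular value of $S$ has probability $e^{-o(Lk)}$, uniformly, and $H(S)=o(Lk)$.
\end{lemma}

\begin{proof}
Chernoff's bound gives (R1) and the first part of (R2). The second part follows from $\rE\big||S_q|-s\big|\le\sqrt s$. Since $s/\tau=O(\log(1/p))$, property (R3) fails with probability at most
\[
r^2\binom L\tau p^{2\tau}\le r^2(esp/\tau)^\tau\le r^{-1+o(1)} .
\]
Both $H(S)$ and the negative log-probability of a regular value are $O(Lpr\log(1/p))=O(Lk\log(1/p)/d)=o(Lk)$.
\end{proof}

Write $\Theta=(\cB,S,\bZ)$ and, for $U\subset[n]$, let $\bD_U=\diag(|\Omega_\ell\cap U|/k)_{\ell\le L}$. The next lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Typical transmissions]\label{lem:typical}
Given any $\cB$ and any regular $S$, the following hold with probability $1-o(1)$, uniformly.
\begin{itemize}
\item[(T1)] Every row of $\bX$ has squared norm at most $C\log n$. For every $J\subset[n]$, with $u_q=|J\cap\cB^{-1}(q)|/d$,
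\[
\norm{\bX_J}_2^2\le Cd\max_\ell\sum_{q:\,\ell\in S_q}(\sqrt{u_q}+\epsilon).
\]
In particular $\norm{\bX}_2^2\le C_0k$ for a constant $C_0$.
\item[(T2)] For every $U\subset[n]$, there is a matrix $\bV$ supported on $\Omega\cap(U\times[L])$ with $\norm{\bV-\bX_U}_\sF^2\le\epsilon Lk$ and $\norm{\bV^\sT\bV/k-\bD_U}_2\le\epsilon$.
\item[(T3)] Every unit vector $\bv$ supported on some $\Omega_\ell$ satisfies $\big|\norm{\bA\bv}_2-\sqrt\beta\big|\le3$. Moreover, $\norm{\bW}_\sF^2\le2N$ and $\big|\norm{\bY}_\sF^2/N-1-\sigma^2\big|\le\epsilon$.
\end{itemize}
\end{lemma}

\subsection{Overlap between Two Block Structures}

Consider a second triple $\Theta'=(\cB',S',\bZ')$, and mark the objects built from it with a prime. Let $n_{q,q'}$ count the indices $i$ with $\cB(i)=q$ and $\cB'(i)=q'$. We split the coordinates according to whether they lie in a large intersection of blocks:
\begin{equation}\label{eq:T}
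T=\{i:n_{\cB(i),\cB'(i)}\ge d/s\},\qquad U=[n]\setminus T,\qquad t=\frac{|T|}n,\qquad \rho=\frac{|\Omega\cap\Omega'|}{Lk}.
\end{equation}
If $S'$ is regular, the \emph{guess} made by $(\cB',S')$ is the pair
\[
F=\Omega'\cap(T\times[L]),\qquad \bGam=\sigma^2\bI+\bD'_U .
\]
A guess keeps the active positions on $T$ and treats those on $U$ as extra noise. The true pair $(\cB,S)$ makes the guess $(\Omega,\sigma^2\bI)$.

\begin{lemma}[Counting guesses]\label{lem:count}
Fix $\cB$. There are $e^{o(Lk)}$ possible guesses, and an independent uniform key $\cB'$ satisfies $\rE\,r^{|T|}=e^{o(Lk)}$. If $S$ and $S'$ are regular, then $\rho\le t+o(1)$, and the numbers $u_{q,\ell}=|\Omega'_\ell\cap U\cap\cB^{-1}(q)|/d$ satisfy
\begin{equation}\label{eq:spread}
\sum_{q,\ell}u_{q,\ell}^2\le2\zeta^2Lpr,\qquad\text{where }\zeta=\sqrt{\tau/s}\to0 .
\end{equation}
\end{lemma}

\begin{proof}
For each $q$, at most $s$ labels $q'$ have $n_{q,q'}\ge d/s$. List these labels, and then say for each coordinate whether it lies in $U$ or which listed label it receives. This shows that $(T,\cB'|_T)$ takes at most $r^{rs}(1+s)^n$ values. The logarithm of this number is $Lk(\log r)/d+n\log(1+s)=o(Lk)$. A guess is determined by $(T,\cB'|_T,S')$, and there are $e^{o(Lk)}$ regular $S'$ by Lemma~\ref{lem:regular}. By~\eqref{eq:keys}, a uniform key has a prescribed restriction to a given set $T$ with probability at most $e^nr^{-|T|}$. The first two claims follow.

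Let $w_{q,q'}=n_{q,q'}/d$ if this ratio is below $1/s$, and $w_{q,q'}=0$ otherwise. The row and column sums of $w$ are at most one, and $u_{q,\ell}=\sum_{q':\ell\in S'_{q'}}w_{q,q'}$. By (R2) and (R3),
\[
\sum_{q,\ell}u_{q,\ell}^2=\sum_q\sum_{q',q''}w_{q,q'}w_{q,q''}|S'_{q'}\cap S'_{q''}|\le\frac1s\sum_{q'}|S'_{q'}|+r\tau\le2r\tau,
\]
which is~\eqref{eq:spread}. By Cauchy--Schwarz, the rows in $U$ contribute $d\sum_q\sum_{\ell\in S_q}u_{q,\ell}\le2\zeta Lk$ to $|\Omega\cap\Omega'|$. By (R2), the rows in $T$ contribute at most $(t+\epsilon)Lk$.
\end{proof}

\subsection{Likelihood of a Partially Correct Key}

Given a guess $(F,\bGam)$, let $\widetilde\bX$ have fresh independent entries of law $\mu$ on $F$ and vanish elsewhere. The likelihood of the guess is
\begin{equation}\label{eq:f}
f_{F,\bGam}=\rE_{\widetilde\bX}\Big[\phi_{\bGam}(\bY-\bA\widetilde\bX)\,\bm1\{\norm{\widetilde\bX}_2^2\le C_0k\}\Big].
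\end{equation}
We write $P(\bY\mid\cdot)$ for the true conditional densities of $\bY$. The first proposition says that the likelihood grows at most linearly with the number of correctly guessed positions.

\begin{proposition}[Gain of a guess]\label{prop:gain}
With high probability, all guesses simultaneously satisfy
\begin{equation}\label{eq:gain}
\log f_{F,\bGam}+h_0N\le\frac{|F\cap\Omega|}{k}\,\Delta+o(N).
\end{equation}
Moreover, $\log P(\bY\mid\bA,\cB,S)+h_0N=L\Delta+o_P(N)$.
\end{proposition}

The second says that, for a posterior sample, the rows in $U$ explain the data no better than noise does, while each row in $T$ costs $\log r$.

\begin{proposition}[Cost of a guess]\label{prop:cost}
Let $H(M)=o(K)$. Draw $\Theta'$ from the conditional law of $\Theta$ given $(\bA,\bY,M)$, conditionally independently of $\Theta$. Then $S'$ is regular with high probability, and the guess made by $(\cB',S')$ satisfies
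\[
\log P(\bY\mid\bA)\le\log f_{F,\bGam}-tK+o_P(N).
\]
\end{proposition}

The proofs are given in Appendices~\ref{app:gain} and~\ref{app:cost}.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Lambda=(\log P(\bY\mid\bA)+h_0N)/K$. The event
\[
P(\bY\mid\bA)\le e^{-\sqrt N}\phi_{(1+\sigma^2)\bI}(\bY)
\]
has probability at most $e^{-\sqrt N}$. With (T3), this gives $\Lambda\ge-o_P(1)$. Next, $P(\bY\mid\bA)$ is at least $P(\bY\mid\bA,\cB,S)$ times the prior probability of $(\cB,S)$. By~\eqref{eq:keys}, Lemma~\ref{lem:regular} and Proposition~\ref{prop:gain}, it follows that $\Lambda\ge\alpha-1-o_P(1)$.

Now draw $\Theta'$ as in Proposition~\ref{prop:cost}. The two propositions and Lemma~\ref{lem:count} give
\begin{equation}\label{eq:master}
(\alpha-1)_+-o_P(1)\le\Lambda\le\alpha\rho-t+o_P(1),\qquad \rho\le t+o_P(1).
\end{equation}
Since $\alpha\rho-t\le(\alpha-1)t+o_P(1)$, we obtain $\Lambda\to(\alpha-1)_+$ in probability. If $\alpha<1$, the same bound forces $t\to0$, and hence $\rho\to0$. If $\alpha>1$, the bound $\alpha\rho-t\le(\alpha-1)\rho+o_P(1)$ forces $\rho\to1$. These limits also hold in mean, because $\rho\le|\Omega|/(Lk)$ is bounded in $L^2$.

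We use two elementary facts. First, conditional independence gives
\[
\mmse(\bPhi)=1-\rE\langle\bPhi,\bPhi'\rangle/\rE\norm{\bPhi}_\sF^2
\]
for any function $\bPhi$ of $\Theta$, with $M$ included among Eve's data. Second, suppose that $\bPhi$ is supported on $\Omega$ and that its entries have bounded fourth moments given $\Omega$. Then, for any random set $F$, Cauchy--Schwarz gives
\begin{equation}\label{eq:small}
\rE\norm{\bPhi|_F}_\sF^2\le C\sqrt{Lk\,\rE|F|}.
\end{equation}

\paragraph{Below the threshold}
We have $\langle\bm1_\Omega,\bm1_{\Omega'}\rangle=\rho Lk$. Also $|\langle\bX,\bX'\rangle|\le\norm{\bX|_{\Omega\cap\Omega'}}_\sF\norm{\bX'}_\sF$, which has mean $o(Lk)$ by~\eqref{eq:small}. Finally,
\[
\langle\bB,\bB'\rangle=\sum_in_{\cB(i),\cB'(i)}\le(t+1/s)nd .
\]
Since $\rE|\Omega|=\rE\norm{\bX}_\sF^2=Lk$ and $\norm{\bB}_\sF^2=nd$, part 1 follows.

\paragraph{Above the threshold}
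Here $\rE|\Omega\triangle\Omega'|=o(Lk)$, so $\mmse(\bm1_\Omega)\to0$. Call $i$ good if $|S_{\cB(i)}|\ge s/2$ and $|S_{\cB(i)}\triangle S'_{\cB'(i)}|\le s/8$. All but $o_P(n)$ indices are good. If two good indices $i,j$ lie in one block of $\cB$, then $|S'_{\cB'(i)}\cap S'_{\cB'(j)}|\ge s/4\ge\tau$, so $\cB'(i)=\cB'(j)$ by (R3). If block $q$ has $g_q$ good indices, then with high probability
\[
\langle\bB,\bB'\rangle\ge\sum_qg_q^2\ge\frac1r\Big(\sum_qg_q\Big)^2=(1-o_P(1))nd .
\]
Thus $\mmse(\bB)\to0$.

For the messages, Eve can sample $\Omega'$ and output $\widehat\bX(\Omega')$. By (T3), the matrices $\bm H_\ell=\bA_{\Omega_\ell}^\sT\bA_{\Omega_\ell}+\sigma^2\bI$ have condition numbers bounded by a constant depending only on $\sigma$. Column $\ell$ of $\widehat\bX(\Omega\cap\Omega')$ is the projection of column $\ell$ of $\widehat\bX(\Omega)$, in the norm defined by $\bm H_\ell$, onto the vectors supported on $\Omega_\ell\cap\Omega'_\ell$. Hence, with high probability,
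\[
\norm{\widehat\bX(\Omega)-\widehat\bX(\Omega\cap\Omega')}_\sF\le C\norm{\widehat\bX(\Omega)|_{\Omega\setminus\Omega'}}_\sF .
\]
Each column of $\widehat\bX(\Omega)$ is a linear function of the symbols and of $\bw_\ell$, with coefficient matrices $\bm H_\ell^{-1}\bA_{\Omega_\ell}^\sT\bA_{\Omega_\ell}$ and $\sigma\bm H_\ell^{-1}\bA_{\Omega_\ell}^\sT$ of norm at most one. Its entries therefore have bounded fourth moments, and~\eqref{eq:small} applies. The same argument holds with $\Omega$ and $\Omega'$ exchanged. Thus $\norm{\widehat\bX(\Omega)-\widehat\bX(\Omega')}_\sF^2/(Lk)$ tends to zero in probability, and also in mean by the fourth-moment bound. This proves part 2.

\paragraph{Equivocation}
By Jensen's inequality,
\[
0\le-\log P(\bY\mid\bA)-\frac N2\log(2\pi\sigma^2)\le\frac{\norm{\bY}_\sF^2+Lp\norm{\bA}_\sF^2}{2\sigma^2}.
\]
So $\Lambda$ is bounded in $L^2$, and $h(\bY\mid\bA)=h_0N-(\alpha-1)_+K+o(K)$. By~\eqref{eq:increments}, $h(\bY\mid\bA,\cB,S)=h_0N-L\Delta+o(N)$. Subtracting gives $I(\cB,S;\bY\mid\bA)=\min\{\alpha,1\}K+o(K)$. Part 3 follows from $H(S)=o(K)$ and~\eqref{eq:keys}. \qed

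\section{Eavesdropping in Polynomial Time}\label{sec:attack}

\subsection{Reconstruction from the Activation Times}

The eavesdropper of Theorem~\ref{thm:main} samples from a posterior over exponentially many keys. When the blocks are long, a tractable attack comes close to her. The attack of~\cite{FLM} averages over time to compare pairs of coordinates. Near $L_\star$ there are far fewer snapshots than coordinates, so Algorithm~\ref{alg:attack} averages over the coordinates to compare times. It first finds the sets $S_q$, and then assigns each coordinate to the set on which its matched-filter output has the most energy.

Recovering Boolean patterns from higher-order co-occurrences is an idea also used in~\cite{chenmoitra,chensong}. We apply it with the function $g(v)=1-\sqrt2e^{-v^2/2}$. This function is $1$-Lipschitz and bounded by one in absolute value, and
\begin{equation}\label{eq:g}
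\rE\,g(a+\xi)=1-e^{-a^2/4}\qquad\text{for }\xi\sim\mathcal N(0,1).
\end{equation}

\begin{algorithm}[t]
\caption{Eavesdropping from the Activation Times}\label{alg:attack}
\begin{algorithmic}[1]
\State $\bV\gets\sqrt k\,\bA^\sT\bY(\bY^\sT\bY)^{-1/2}$ and $\gamma\gets\beta/(1+\sigma^2)$
\State $\mathcal J\gets\big\{J\subset[L]:|J|=\tau+1,\ \sum_{i}\prod_{\ell\in J}g(v_{i,\ell})>n^{3/4}\big\}$
\State $\mathcal S\gets$ the nonempty sets of the form $\bigcup\{J\in\mathcal J:J\supset J_0\}$ with $|J_0|=\tau$
\For{$i=1,\dots,n$}
\State $\widehat S_i\gets$ a set $J\in\mathcal S$ maximizing $\sum_{\ell\in J}v_{i,\ell}^2$ (the empty set if $\mathcal S$ is empty)
\State $\widehat x_{i,\ell}\gets\gamma^{-1/2}v_{i,\ell}$ for $\ell\in\widehat S_i$, and $\widehat x_{i,\ell}\gets0$ otherwise
\EndFor
\State \Return $\widehat\bX$ and the partition of $[n]$ by the value of $\widehat S_i$
\end{algorithmic}
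\end{algorithm}

\subsection{Conditions for Recovery}

\begin{theorem}[Polynomial-time attack]\label{thm:attack}
Assume~\eqref{eq:regime}, $\beta\to\infty$ and $r\le n^{1/5}$. Suppose that $L/L_\star\to\alpha<\infty$ with
\[
\alpha>\alpha_0:=\frac{(1+\SNR)\log(1+\SNR)}{\SNR}.
\]
Then Algorithm~\ref{alg:attack} runs in time polynomial in $n$. It finds $\widehat S_i=S_{\cB(i)}$ for all but $o_P(n)$ indices, and $\norm{\widehat\bX-\bX}_\sF^2=o_P(Lk)$.
\end{theorem}

The proof is in Appendix~\ref{app:attack}. The factor $\alpha_0$ is about $1.05$ at $-10$~dB, $1.39$ at $0$~dB, and $2.64$ at $10$~dB. By Theorem~\ref{thm:main}, no attack of any complexity can save more than this factor. The same ratio separates capacity from the message-passing threshold of sparse superposition codes with flat power allocation~\cite{barbier}.

\section{Conclusions and Future Work}\label{sec:conclusion}

A secret block structure protects $(1+o(1))\,n\log r/(\sC-\sR)$ messages from reconstruction, against every eavesdropper. In this respect a random partition performs as well as Shannon's ideal cipher with a key of the same length. When the blocks are long and the redundancy diverges, restricting Eve to polynomial time extends the lifespan by at most the factor $\alpha_0$.

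The guarantee is asymptotic and concerns reconstruction. It is not semantic secrecy: Eve observes noisy linear functions of the messages, and can test a candidate message that she has obtained elsewhere. The proof also uses the Gaussian law of the channel matrix, and other channel ensembles remain to be studied. We do not know whether an efficient attack exists between $L_\star$ and $\alpha_0L_\star$, or whether short blocks give a much longer lifespan against efficient eavesdroppers.

\appendices

\section{Standard Inequalities}\label{app:tools}

We use the following known results. Here $\bG$ and $\bg$ have independent standard Gaussian entries, and $x>0$.
\begin{itemize}
\item[(F1)] If $\varphi$ is $1$-Lipschitz, then $\varphi(\bg)$ has variance at most one and $\bbP(|\varphi(\bg)-\rE\varphi(\bg)|>x)\le2e^{-x^2/2}$~\cite{BLM}.
\item[(F2)] If $\bG$ is $a\times b$, then with probability at least $1-2e^{-x^2/2}$ all unit vectors satisfy $\big|\norm{\bG\bv}_2-\sqrt a\big|\le\sqrt b+x$~\cite[Thm.~II.13]{DS}.
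\item[(F3)] If $\bZ$ is $a\times b$ with i.i.d.\ entries of law $\mu$, then $\norm{\bZ^\sT\bZ-a\bI}_2\le C(\sqrt{a(b+x)}+b+x)$ with probability at least $1-2e^{-x}$~\cite[Thm.~4.6.1]{vershynin}.
\item[(F4)] If $\bG$ has $m$ rows and $\mathcal C$ is a bounded set, Chevet's inequality~\cite[Thm.~8.7.1]{vershynin} gives
\[
\rE\sup_{\bv\in\mathcal C}\norm{\bG\bv}_2\le C\Big(\sqrt m\sup_{\bv\in\mathcal C}\norm{\bv}_2+\rE\sup_{\bv\in\mathcal C}\langle\bg,\bv\rangle\Big).
\]
\end{itemize}
For the symbols, the following Euclidean form of the blowing-up lemma replaces (F1).

\begin{lemma}\label{lem:blow}
For every $\delta>0$ there is $c>0$ such that, for all large $\nu$, every $1$-Lipschitz function $\varphi$ of $\bz\sim\mu^{\otimes\nu}$ satisfies $\bbP(|\varphi(\bz)-\rE\varphi(\bz)|>\delta\sqrt\nu)\le e^{-c\nu}$.
\end{lemma}

\begin{proof}
Choose $\theta>0$ with $\rE e^{\theta z_1^2}<\infty$. Let $\bar\bz$ be $\bz$ clipped to $[-\lambda,\lambda]^\nu$, with $\lambda$ so large that $\rE e^{\theta(z_1-\bar z_1)^2}\le e^{\theta\delta^2/2}$. Then $\norm{\bz-\bar\bz}_2\le\delta\sqrt\nu$ except with probability $e^{-\theta\delta^2\nu/2}$.

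Let $a$ be a median of $\varphi(\bar\bz)$. By the bounded differences inequality~\cite{BLM}, $\bar\bz$ is within Hamming distance $\delta^2\nu/(4\lambda^2)$ of both subsets $\{\varphi\le a\}$ and $\{\varphi\ge a\}$ of the cube, except with exponentially small probability. Hence $|\varphi(\bz)-a|\le2\delta\sqrt\nu$ except with exponentially small probability. Since $\varphi(\bz)$ has variance at most $\nu$, this implies $|\rE\varphi(\bz)-a|\le3\delta\sqrt\nu$ for large $\nu$. Replace $\delta$ by $\delta/5$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

Condition on $\cB$ and a regular $S$. Fix a guess and write $f=f_{F,\bGam}$. All estimates are uniform in these choices. Let $f^\circ\ge f$ be the expression~\eqref{eq:f} without the indicator. The event in that indicator has probability $1-o(1)$, by (T1) for $\Theta'$.

\paragraph{The mean}
The function $f^\circ$ is a product over $\ell$ of probability densities in $\by_\ell$, and the $\ell$th factor depends on $\bA$ only through $\bA_{F_\ell}$. Columns outside $\Omega_\ell$ are independent of $(\by_\ell,\bA_{\Omega_\ell})$. Gibbs' inequality therefore gives
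\[
\rE\log f\le\rE\log f^\circ\le-\sum_\ell h(\by_\ell\mid\bA_{F_\ell\cap\Omega_\ell}).
\]
Fix $\ell$, enumerate the columns in $\Omega_\ell$ as $\ba_1,\dots,\ba_\kappa$, and let $\eta_j=h(\by_\ell\mid\ba_1,\dots,\ba_j)$. By independence of the columns,
\[
\eta_j-\eta_{j+1}=I(\ba_{j+1};\by_\ell,\ba_1,\dots,\ba_j).
\]
By exchangeability this is nondecreasing in $j$, so $\eta_j$ is concave in $j$. At one endpoint,
\[
\eta_0\ge h(\by_\ell\mid\bx_\ell)=\frac m2\rE\log\big(2\pi e(\sigma^2+\norm{\bx_\ell}_2^2/k)\big)=mh_0+o(m).
\]
At the other, $\eta_\kappa=mh_0-\Delta+o(m)$ by (R1) and~\eqref{eq:increments}. Hence $\eta_j\ge mh_0-j\Delta/k-o(m)$ for all $j\le\kappa$. Summing over $\ell$,
\begin{equation}\label{eq:mean}
\rE\log f+h_0N\le|F\cap\Omega|\,\Delta/k+o(N).
\end{equation}

\paragraph{A Lipschitz representation}
Let $\nu$ be the law of $\widetilde\bX$ restricted to $\{\norm{\widetilde\bX}_2^2\le C_0k\}$, so that its mass lies in $[1/2,1]$. Put $a(\widetilde\bX)=\norm{(\bY-\bA\widetilde\bX)\bGam^{-1/2}}_\sF$. Then
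\[
\log f=-\frac m2\log\det(2\pi\bGam)-\frac{\psi^2}2,\qquad \psi=\Big(-2\log\int e^{-a^2/2}\,d\nu\Big)^{1/2}.
\]
If the nonnegative function $a$ changes by at most $x$ everywhere, then $\psi$ changes by at most $x$. To see this, interpolate linearly between the two functions, and let $\langle\cdot\rangle$ denote the average under the probability measure proportional to $e^{-a^2/2}d\nu$. Jensen's inequality gives $e^{\langle a^2\rangle/2}\le\langle e^{a^2/2}\rangle\le e^{\psi^2/2}$. The derivative of $\psi^2/2$ along the interpolation is $\langle a\dot a\rangle$, which is at most $x\psi$ in absolute value. This proves the claim.

\paragraph{Concentration}
Substitute $\bY=\bA\bX+\sigma\bW$ and recall that $\bGam\succeq\sigma^2\bI$. For fixed $\bX$ with $\norm{\bX}_2^2\le C_0k$, the claim shows that $\psi$ is $C$-Lipschitz in the standard Gaussian pair $(\sqrt k\bA,\bW)$. It also shows that $\bar\psi(\bX)=\rE_{\bA,\bW}\psi$ satisfies, for all $\bX^{1},\bX^{2}$,
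\[
|\bar\psi(\bX^{1})-\bar\psi(\bX^{2})|\le\sigma^{-1}\rE\norm{\bA(\bX^{1}-\bX^{2})}_\sF\le\sigma^{-1}\sqrt\beta\,\norm{\bX^{1}-\bX^{2}}_\sF .
\]
Apply (F1) to $\psi$ given $\bX$, and Lemma~\ref{lem:blow} to $\bar\psi$. Since $|\Omega|=(1+o(1))Lk$ and $\beta Lk=N$, for each $\delta>0$ we obtain
\begin{equation}\label{eq:psi}
\bbP\big(\norm{\bX}_2^2\le C_0k,\ |\psi-\rE\psi|>\delta\sqrt N\big)\le e^{-c(\delta)Lk}.
\end{equation}
Jensen's inequality under the normalized measure $\nu$ gives
\[
\psi^2\le2\log2+2\sigma^{-2}\Big(\norm{\bY}_\sF^2+\sum_\ell\norm{\bA_{F_\ell}}_\sF^2\Big),
\]
so $\rE\psi^4=O(N^2)$. With~\eqref{eq:psi} and (T1), this implies $\rE\psi^2=(\rE\psi)^2+o(N)$. Consequently, for each $\delta>0$ and large $n$,
\begin{equation}\label{eq:conc}
\bbP\big(\norm{\bX}_2^2\le C_0k,\ |\log f-\rE\log f|>\delta N\big)\le e^{-c'(\delta)Lk}.
\end{equation}
A union bound over the $e^{o(Lk)}$ guesses, together with~\eqref{eq:mean} and (T1), proves~\eqref{eq:gain}.

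\paragraph{The true guess}
For the guess $(\Omega,\sigma^2\bI)$, we have $f^\circ=P(\bY\mid\bA,\cB,S)$ and $\rE\log f^\circ=-h_0N+L\Delta+o(N)$. By Bayes' rule, $f/f^\circ$ is the posterior probability that $\norm{\bX}_2^2\le C_0k$, which tends to one in probability. Both $\log f$ and $\log f^\circ$ are $O(N)$ in $L^2$, by the Jensen bound above. Hence $\rE\log f=\rE\log f^\circ+o(N)$, and~\eqref{eq:conc} gives the second assertion. \qed

\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

For $U\subset[n]$, define
\[
\bSig_U=\sigma^2\bI+\frac{\bX_U^\sT\bX_U}k,\qquad
\bP_U=\frac{\bX_U\bSig_U^{-1}\bX_U^\sT}k,\qquad
\bar\bA^U=\frac{(\bA\bX_U+\sigma\bW)\bSig_U^{-1}\bX_U^\sT}k .
\]
Then
\begin{equation}\label{eq:P}
\bm0\preceq\bP_U\prec\bI,\qquad \bP_U\preceq\bX_U\bX_U^\sT/(k\sigma^2).
\end{equation}
Condition on $\Theta$, on $\bY$, and on the columns of $\bA$ outside $U$. Gaussian regression shows that, for any fixed $\bV$ with $\bV=\bV_U$,
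\begin{equation}\label{eq:conditional}
\bA\bV-\bar\bA^U\bV\ \text{ has independent rows of law }\ \mathcal N\big(\bm0,\bV^\sT(\bI-\bP_U)\bV/k\big).
\end{equation}
The mean $\bar\bA^U\bV$ is the part of the output that a wrong candidate can borrow from the true messages. The next lemma, proved in Appendix~\ref{app:lemmas}, shows that it is negligible.

\begin{lemma}[Interference across snapshots]\label{lem:cross}
Let $\omega=\omega_n\to0$. Let $\mathcal V_U$ be the set of matrices $\bV=\bV_U\in\bbR^{n\times L}$ with $\norm{\bV}_2^2\le2k$ whose columns $\bv$ have at most $2k$ nonzero entries and satisfy $\norm{\bX^\sT\bv}_2^2\le\omega k^2$. Then
\[
\max_{U\subset[n]}\ \sup_{\bV\in\mathcal V_U}\norm{\bar\bA^U\bV}_\sF^2=o_P(N).
\]
\end{lemma}

Both $(\Theta,\bA,\bY)$ and $(\Theta',\bA,\bY)$ have the law of the original model. Thus, with high probability, both satisfy (R1)--(R3) and (T1)--(T3), where $\bW'=(\bY-\bA\bX')/\sigma$. From now on $T$ and $U$ are as in~\eqref{eq:T}.

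\paragraph{Replacing the wrong rows}
Suppose that $\Theta$ and $\Theta'$ satisfy (R1)--(R3), (T1) and (T2). Call a time $\ell$ bad if $\sum_qu_{q,\ell}^2>\zeta pr$. By~\eqref{eq:spread}, at most $2\zeta L$ times are bad. If $\ell$ is not bad, (T1) and H\"older's inequality give
\begin{equation}\label{eq:holder}
\norm{\bX_{\Omega'_\ell\cap U}}_2^2\le Cd\big((2pr)^{3/4}(\zeta pr)^{1/4}+2\epsilon pr\big)\le C(\zeta^{1/4}+\epsilon)k .
\end{equation}
Take the matrix given by (T2) for $\Theta'$ and $U$, set its bad columns to zero, and call the result $\bV$. It is a function of $(\Theta,\Theta')$, is supported on $\Omega'\cap(U\times[L])$, and satisfies
\begin{equation}\label{eq:V}
\norm{\bV-\bX'_U}_\sF^2=o(Lk),\qquad \frac{\bV^\sT\bV}k\preceq\bD'_U+\epsilon\bI,\qquad \tr\frac{\bV^\sT\bV}k\ge\tr\bD'_U-o(L).
\end{equation}
The middle bound survives the deletion of columns because $\bD'_U$ is diagonal. By~\eqref{eq:holder}, $\bV\in\mathcal V_U$ for $\omega=C(\zeta^{1/4}+\epsilon)$.

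Let $\cE$ be the event that both triples satisfy (R1)--(R3) and (T1)--(T3), and that the maximum in Lemma~\ref{lem:cross} is below a deterministic bound $o(N)$. This bound can be chosen so that $\bbP(\cE)\to1$.

Put $\bXi=\bY-\bA\bX'_T$. On $\cE$, property (T3) for $\Theta'$ gives
\[
\norm{\bY-\bA\bX'}_\sF^2\le CN,\qquad \norm{\bXi}_\sF^2\le CN,\qquad \norm{\bA(\bX'_U-\bV)}_\sF^2\le C\beta\norm{\bX'_U-\bV}_\sF^2=o(N).
\]
Therefore
\begin{equation}\label{eq:replace}
\bm1_\cE\,\phi_{\sigma^2\bI}(\bY-\bA\bX')\le e^{o(N)}\,\bm1_{\cE_0}\,\phi_{\sigma^2\bI}(\bXi-\bA\bV).
\end{equation}
Here $\cE_0\supset\cE$ keeps only (R1)--(R3), (T1) and (T2) for both triples, the bound on $\norm{\bXi}_\sF$, and the bound on $\norm{\bar\bA^U\bV}_\sF$. This event is determined by $\mathcal F=(\Theta,\Theta',\bA_T,\bY)$.

\paragraph{Change of measure}
Let $\rE_\otimes$ denote expectation when $\Theta'$ is instead drawn from the prior, independently of $(\Theta,\bA,\bY)$. Let $\chi$ be the conditional probability, given $(\bA,\bY)$, of the observed value of $M$. The posterior of $\Theta$ given $(\bA,\bY,M)$ is at most $\chi^{-1}$ times its posterior given $(\bA,\bY)$. By Bayes' rule, every function $\Psi(\Theta,\Theta',\bA,\bY)\ge0$ satisfies
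\begin{equation}\label{eq:change}
\rE\big[\chi\,P(\bY\mid\bA)\,\Psi\big]\le\rE_\otimes\big[\phi_{\sigma^2\bI}(\bY-\bA\bX')\,\Psi\big].
\end{equation}
Moreover $\rE\log(1/\chi)\le H(M)$, so $\log\chi=o_P(N)$.

\paragraph{Integrating the channel}
Under $\rE_\otimes$ we may apply~\eqref{eq:conditional}, which gives
\[
\rE_\otimes\big[\phi_{\sigma^2\bI}(\bXi-\bA\bV)\mid\mathcal F\big]=\phi_{\bSig}(\bXi-\bar\bA^U\bV),\qquad \bSig=\sigma^2\bI+\bV^\sT(\bI-\bP_U)\bV/k .
\]
By~\eqref{eq:P}, $\tr(\bV^\sT\bP_U\bV)/k\le\omega L/\sigma^2$. With~\eqref{eq:V}, this yields
\[
\sigma^2\bI\preceq\bSig\preceq\bGam+\epsilon\bI,\qquad \tr(\bGam+\epsilon\bI-\bSig)=o(L).
\]
The first relation implies $\bSig^{-1}\succeq\bGam^{-1}-\epsilon\sigma^{-4}\bI$. By concavity of $\log\det$, the two together imply
\[
\log\det\bGam-\log\det\bSig\le\tr\big(\bSig^{-1}(\bGam+\epsilon\bI-\bSig)\big)=o(L).
\]
On $\cE_0$ we have $\norm{\bXi}_\sF^2=O(N)$ and $\norm{\bar\bA^U\bV}_\sF^2=o(N)$. Hence, on $\cE_0$,
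\begin{equation}\label{eq:compare}
\phi_{\bSig}(\bXi-\bar\bA^U\bV)\le e^{o(N)}\phi_{\bGam}(\bXi).
\end{equation}

\paragraph{Integrating the symbols and the key}
Apply~\eqref{eq:change} with $\Psi=\bm1_\cE\,r^{|T|}/f_{F,\bGam}$, and note that $r^{|T|}/f_{F,\bGam}$ is determined by $\mathcal F$. By~\eqref{eq:replace} and~\eqref{eq:compare},
\[
\rE\left[\bm1_\cE\,\frac{\chi\,P(\bY\mid\bA)\,r^{|T|}}{f_{F,\bGam}}\right]
\le e^{o(N)}\,\rE_\otimes\left[\bm1\{S'\text{ regular}\}\,r^{|T|}\,\frac{\phi_{\bGam}(\bY-\bA\bX'_T)\,\bm1\{\norm{\bX'_T}_2^2\le C_0k\}}{f_{F,\bGam}}\right].
\]
By~\eqref{eq:f}, the last fraction has mean one over $\bZ'$. The right-hand side is thus at most $e^{o(N)}\rE_\otimes r^{|T|}=e^{o(N)}$, by Lemma~\ref{lem:count}. Since $r^{|T|}=e^{tK}$, Markov's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:attack}}\label{app:attack}

The number of subsets examined by the algorithm is at most
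\[
2(eL/\tau)^{\tau+1}\le2\big(C\log(1/p)/p\big)^{\tau+1}\le r^{5+o(1)},
\]
so its running time is polynomial. Since $\beta\to\infty$, we have $s=o(\log r)$, and Chernoff's bound gives $\max_q|S_q|=o(\log r)$ with high probability. Condition on $\cB$ and on a regular $S$ with this property. By Corollary~\ref{cor:main},
\begin{equation}\label{eq:energy}
\gamma s=(2\alpha/\alpha_0+o(1))\log r .
\end{equation}

\paragraph{Decoupling}
Apply~\eqref{eq:conditional} with $U=[n]$, and write $\bSig=\bSig_{[n]}$ and $\bP=\bP_{[n]}$. Since $m\ge L$, the matrix $\bY(\bY^\sT\bY)^{-1/2}$ has orthonormal columns. The matrix computed by the algorithm is therefore
\[
\bV=\sqrt\beta\,\bX\bSig^{-1}(\bY^\sT\bY/m)^{1/2}+(\bI-\bP)^{1/2}\bG,
\]
where $\bG$ is standard Gaussian and independent of $(\bX,\bY)$.

Let $\bSig_0=\sigma^2\bI+\bD_{[n]}$. Entrywise variance bounds show that $\norm{\bSig-\bSig_0}_\sF$ and $\norm{\bY^\sT\bY/m-\bSig}_\sF$ are $O_P(L/\sqrt k)=o_P(1)$. Inversion and the square root are Lipschitz in Frobenius norm on symmetric matrices with spectrum in a compact interval of $(0,\infty)$. Also, $\bI-(\bI-\bP)^{1/2}$ has rank at most $L$ and norm at most one. With $\norm{\bX}_2=O_P(\sqrt k)$, we get
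\begin{equation}\label{eq:decouple}
\bV=\sqrt\beta\,\bX\bSig_0^{-1/2}+\bG+\bE,\qquad \norm{\bE}_\sF=O_P(\sqrt\beta L)=O_P(n^{1/5}\log n).
\end{equation}
By (R1), the diagonal entries of $\sqrt\beta\,\bSig_0^{-1/2}$ are all $(1+o(1))\sqrt\gamma$.

\paragraph{Recovery of the activation times}
The entries of $\bV-\bE$ are independent. Consider the statistic in line 2 of the algorithm, computed from $\bV-\bE$. By~\eqref{eq:g}, its mean is zero unless $J\subset S_q$ for some $q$. In that case the mean is at least $d(1-\rE e^{-z^2/4})^{\tau+1}\ge n^{4/5-o(1)}$, where $z\sim\mu$, because $\tau=o(\log n)$.

By Hoeffding's inequality, with high probability all these statistics are within $n^{3/5}$ of their means. Adding $\bE$ changes each of them by at most $\sqrt{n(\tau+1)}\,\norm{\bE}_\sF=o_P(n^{3/4})$. Thus, with high probability, $\mathcal J$ consists exactly of the $(\tau+1)$-subsets of the sets $S_q$. By (R3), a set of $\tau$ times lies in at most one $S_q$. Hence $\mathcal S=\{S_q:|S_q|>\tau\}$.

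\paragraph{Assignment of the coordinates}
Let $i$ be uniform in $[n]$. With high probability, $|S_{\cB(i)}|=(1+o(1))s$, row $i$ of $\bX$ has squared norm $(1+o(1))s$, and row $i$ of $\bE$ has norm $o(1)$. The fourth powers in row $i$ of $\bX$ sum to $O_P(s)$, so its $\tau$ largest entries carry energy $O_P(\sqrt{\tau s})=o_P(s)$. Let
\[
\xi_i=\max_q\Big(\sum_{\ell\in S_q}g_{i,\ell}^2\Big)^{1/2},
\]
where $g_{i,\ell}$ are the entries of $\bG$. By (F1), $\xi_i\le(1+o_P(1))\sqrt{2\log r}$ and $\rE\xi_i^4=O(\log^2r)$.

By~\eqref{eq:decouple} and (R3), the norm of row $i$ of $\bV$ on every wrong set $S_q$ is at most $(1+o_P(1))\sqrt{2\log r}$. Its norm on $S_{\cB(i)}$ is at least $(1-o_P(1))\sqrt{\gamma s}-O_P(\sqrt s)$. By~\eqref{eq:energy} and $\alpha>\alpha_0$, the correct set wins with high probability. So only $o_P(n)$ rows are wrongly assigned.

The correctly assigned rows contribute $o_P(Lk)+O_P(Lk/\gamma)$ to $\norm{\widehat\bX-\bX}_\sF^2$. Let $J$ be the set of the other rows. They contribute at most
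\[
C\Big(\norm{\bX_J}_\sF^2+\gamma^{-1}\sum_{i\in J}\xi_i^2+\gamma^{-1}\norm{\bE}_\sF^2\Big).
\]
The first term is $o_P(Lk)$ by (R2) and~\eqref{eq:small}. The second is $o_P(n\log r/\gamma)=o_P(Lk)$ by Cauchy--Schwarz and~\eqref{eq:energy}. The third is $o_P(n)$. \qed

\section{Proof of the Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:typical}}

For $J\subset[n]$, let $\bZ^{J,q}$ be the submatrix of $\bZ$ with rows $J\cap\cB^{-1}(q)$ and columns $S_q$. For every $\bc\in\bbR^L$,
\begin{equation}\label{eq:blocks}
\norm{\bX_J\bc}_2^2=\sum_q\norm{\bZ^{J,q}\bc_{S_q}}_2^2 .
\end{equation}

A block has at most $e^{du\log(e/u)}\le e^{2d\sqrt u}$ subsets of size $ud$. Apply (F3) with $x=2d\sqrt u+2\log n$, and take a union bound over the subsets, their sizes, and the blocks. Since $|S_q|+\log n=o(d)$, with probability $1-O(1/n)$ we have $\norm{\bZ^{J,q}}_2^2\le Cd(\sqrt{u_q}+\epsilon)$ for all $J$ and $q$. Substituting into~\eqref{eq:blocks} gives the spectral bound in (T1). The bound on the rows is (F3) with $a=1$ and $x=2\log n$.

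For (T2), fix $U$ and apply (F3) with $x=2\log r$. With probability at least $1/2$, all $q$ satisfy
\[
\big\lVert(\bZ^{U,q})^\sT\bZ^{U,q}-|U\cap\cB^{-1}(q)|\,\bI\big\rVert_2\le\epsilon d/2 .
\]
By~\eqref{eq:blocks} and (R1), this implies $\norm{\bX_U^\sT\bX_U/k-\bD_U}_2\le\epsilon$. Consider the Frobenius distance from $\bX_U$ to the closed set of matrices that are supported on $\Omega\cap(U\times[L])$ and satisfy this last inequality. It is a $1$-Lipschitz function of the $|\Omega|$ active symbols, and it vanishes with probability at least $1/2$. By Lemma~\ref{lem:blow}, for every fixed $\delta>0$ it exceeds $\delta\sqrt{Lk}$ with probability at most $e^{-c(\delta)Lk}$. Since $n=o(Lk)$, a union bound over $U$ proves (T2).

The first part of (T3) is (F2) with $x=\sqrt k$, followed by a union bound over $\ell$. The bound on $\bW$ is the law of large numbers. Given $\bx_\ell$, the entries of $\by_\ell$ are i.i.d.\ $\mathcal N(0,\sigma^2+\norm{\bx_\ell}_2^2/k)$. Hence $\norm{\by_\ell}_2^2/m\to1+\sigma^2$ in mean, uniformly in $\ell$, which gives the bound on $\bY$. \qed

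\subsection{Proof of Lemma~\ref{lem:cross}}

Condition on a triple $\Theta$ satisfying (T1), and fix $U$. The rows of $\bar\bA^U$ are independent with law $\mathcal N(\bm0,\bP_U/k)$. We may therefore write $\bar\bA^U=\bG\bP_U^{1/2}/\sqrt k$ with $\bG$ standard Gaussian.

Let $\mathcal C$ be the set of vectors $\bP_U^{1/2}\bv/\sqrt k$, where $\bv$ ranges over the columns of the matrices in $\mathcal V_U$. By~\eqref{eq:P}, these vectors have norm at most $\sqrt\omega/\sigma$. By~\eqref{eq:P} and (T1), the diagonal entries of $\bP_U$ are at most $C(\log n)/k$. Since $\norm{\bv}_1\le2k$,
\[
\rE\sup_{\bc\in\mathcal C}\langle\bg,\bc\rangle\le2\sqrt k\;\rE\norm{\bP_U^{1/2}\bg}_\infty\le C\log n .
\]
By (F4), the variance bound in (F1), and~\eqref{eq:scales},
\[
\rE\sup_{\bc\in\mathcal C}\norm{\bG\bc}_2^2\le C(\omega m+\log^2n)=o(m).
\]
Summing over the $L$ columns shows that $\varphi_U(\bG)=\sup_{\bV\in\mathcal V_U}\norm{\bar\bA^U\bV}_\sF$ has mean $o(\sqrt N)$, uniformly in $U$.

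Because $\norm{\bV}_2^2\le2k$, the function $\varphi_U$ is $\sqrt2$-Lipschitz. By (F1), it exceeds its mean by more than $2\sqrt n$ with probability at most $2e^{-n}$. A union bound over the $2^n$ sets $U$, together with $n=o(N)$, finishes the proof. \qed

\end{document}
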